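\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ipr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Optimal order for monotone smoothing splines]{The Optimal Order of Data-Independent Discretizations of Monotone Smoothing Splines for Single-Input Single-Output Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quadratic program is constructed for monotone smoothing splines generated by a single-input single-output linear system of relative degree $d\ge1$. It has $O(M)$ variables and linear constraints, none of which depends on the data, and every feasible curve is monotone on the whole interval. For data with at least two samples, its cost exceeds the optimum over all square integrable controls by $O(M^{-\gamma})$, where $\gamma=2d-1$ for $d\le2$ and $\gamma=2d-3$ for $d\ge3$. For each such system, it is proved that no data-independent linear space of controls gives a better order. The bound $O(M^{-(2d-3)})$ is extended to strictly feasible multi-input multi-output systems whose outputs have relative degree at least $d\ge3$. These results improve a theorem of Nagahara and Martin, which gives convergence without a rate to the optimum over a restricted class of controls.
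\end{abstract}

\maketitle

\section{Introduction}

A \emph{control theoretic spline} is the output of a linear system whose input balances energy against fidelity to data \cite{SEM,EM}. When the curve describes growth or a distribution function, it should be nondecreasing. This requirement creates knots at unknown positions \cite{Utr,EM}. It is in general a state constraint, and state constraints of high order can be touched infinitely often \cite{Rob}.

Nagahara and Martin \cite{NM} gave a finite quadratic program for general plants. They restrict the control to a space $V_m$ with one basis function per sample, and impose the constraint with a margin on a grid. Under a Lipschitz assumption and a strict feasibility assumption, their curves are monotone and their costs converge to the optimum over $V_m$ \cite[Proposition~1, Theorem~1]{NM}. They leave error bounds and multi-input multi-output (MIMO) plants open. Moreover, the optimum over $V_m$ can be strictly worse than the true one, as Section~\ref{sec:example} shows.

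Some rates are known in related settings. For semi-infinite programs with finitely many variables, checking the constraint on a grid of size $h$ gives a cost error $O(h^2)$ under regularity conditions \cite{Still}. For kernel methods, Aubin-Frankowski and Szab\'o \cite{AS} obtain feasibility and convergence to the true optimum from second-order cone constraints, with a margin proportional to a covering radius. Grammont, Bachoc and L\'opez-Lopera \cite{GBL} bound the uniform error of piecewise linear approximation by $O(h^{\beta/4})$ for $\beta$-H\"older kernels, $\beta\le1$, when a certain interpolant is feasible. Nonnegativity within a fixed polynomial spline space can be handled by conic programming \cite{PA} or cutting planes \cite{AK}. Tr\'elat and Mortari \cite{TM} obtain geometric convergence in linear-quadratic problems with a known sequence of analytic arcs, by treating the junction times as nonlinear unknowns.

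In this paper we keep the format of \cite{NM}: one convex quadratic program whose feasible set is fixed in advance. We determine the best order of convergence in this format when the feasible set is independent of the data. For a single-input single-output (SISO) plant of relative degree $d$, put
\begin{equation}\label{eq:gamma}
 \gamma:=\begin{cases}2d-1,& d=1,2,\\ 2d-3,& d\ge3.\end{cases}
\end{equation}
Theorem~\ref{thm:upper} gives a program of size $O(M)$ whose curve is monotone, whose cost is within $O(M^{-\gamma})$ of the true optimum, and whose control is within $O(M^{-\gamma/2})$ of the optimal one. It needs only a nonzero transfer function and at least two samples. Theorem~\ref{thm:lower} shows, for every such plant, that no data-independent control space of dimension $O(M)$ does better. For $d\ge3$ this remains true for spaces adapted to the sampling times, if these are sufficiently dense. The lower bound does not concern methods such as \cite{TM}, whose knots move with the data values. Theorem~\ref{thm:mimo} gives order $2d-3$ for strictly feasible MIMO plants whose outputs have relative degree at least $d\ge3$. We know of no earlier matching bounds for this problem.

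The error analysis follows the usual pattern for variational inequalities \cite{Falk}, and the case $d=2$ is close to the classical obstacle problem \cite{BK,BHR}. For larger $d$, positivity must be certified to high order with $O(M)$ linear constraints. For this we use the folding idea of Ben-Tal and Nemirovski \cite{BN}, together with products of nonnegative factorizations as in \cite{BFMP}. We apply them on all dyadic scales, with a precision that falls as the intervals get shorter, so that the size has no logarithmic factor.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:opt} derives the regularity of its solution. Section~\ref{sec:disc} contains the discretization and the three theorems. Section~\ref{sec:comp} explains how to assemble the program, Section~\ref{sec:example} gives an example, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\ipr{\cdot}{\cdot}$. The Sobolev spaces are $H^k$ and $W^{k,\infty}$, and $\|f\|_{BV}:=\|f\|_\infty+\Var f$. Derivatives are distributional. We write $a_\pm:=\max(\pm a,0)$, and $\cone\Psi$ for the set of nonnegative combinations of a finite set $\Psi$. The sign $\lesssim$ hides a constant depending only on the plant, $T$, $\gamma$ and the number $\sigma$ in Assumption~\ref{ass:data}.

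\section{Monotone Smoothing Splines}\label{sec:problem}

Consider the plant
\[
 \dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0\in\re^n,
\]
where $u$ and $y$ are scalar until Section~\ref{sec:mimo}. Removing the unobservable part does not change the input-output pairs, so we take $(A,C)$ observable. A \emph{trajectory} is a pair $\theta=(x_0,u)\in\re^n\times L^2[0,T]$, with norm $\|\theta\|:=|x_0|+\|u\|$. It is \emph{monotone} if $\dot y\ge0$ almost everywhere.

\begin{prob}\label{prob:main}
Given times $0<t_1<\dots<t_m=T$, values $\alpha_i\in\re$, and weights $\lambda,w_i>0$, minimize
\[
 J(\theta):=\lambda\|u\|^2+\sum_{i=1}^m w_i\,|y(t_i)-\alpha_i|^2
\]
over all monotone trajectories.
\end{prob}

Let $J^*$ be the optimal value, and put
\[
 W:=\sum_i w_i,\qquad J_0:=\sum_i w_i|\alpha_i|^2,\qquad
 Q(\theta):=\lambda\|u\|^2+\sum_i w_i|y(t_i)|^2 .
\]

\begin{assum}\label{ass:plant}
The impulse response $G(t):=Ce^{At}B$ is not identically zero.
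\end{assum}

\begin{assum}\label{ass:data}
For some $\sigma>0$ there is an interval $[a,b]\subset[0,T]$ of length at least $\sigma T$ such that $\sum_{t_i\le a}w_i\ge\sigma W$ and $\sum_{t_i\ge b}w_i\ge\sigma W$.
\end{assum}

\begin{rem}
Every data set with $m\ge2$ satisfies Assumption~\ref{ass:data} for some $\sigma$. For $t_i=iT/m$ and equal weights, $\sigma=1/4$ works for all $m\ge2$.
\end{rem}

The relative degree $d$ is the least integer with $g:=CA^{d-1}B\ne0$. We have $y^{(j)}=CA^jx$ for $j<d$, and
\begin{equation}\label{eq:v}
 v:=y^{(d)}=CA^dx+gu .
\end{equation}
The rows $C,\dots,CA^{d-1}$ are independent, and any $v\in L^2$ is produced by the feedback $u=(v-CA^dx)/g$. Hence
\begin{equation}\label{eq:invert}
 \text{every }y\in H^d\text{ is the output of some }\theta\text{ with }\|\theta\|\lesssim\|y\|_{H^d}.
\end{equation}

\section{Optimality Conditions and Regularity}\label{sec:opt}

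Assumptions~\ref{ass:plant} and~\ref{ass:data} are in force in this section. If $J_0=0$, the zero trajectory is optimal. Otherwise we may divide $J$ by $W$ and rescale the values $\alpha_i$, since all our feasible sets are cones. The estimates below refer to the resulting normalization
\begin{equation}\label{eq:norm}
 W=J_0=1,\qquad U:=1+1/\lambda .
\end{equation}
The identities do not depend on it.

\begin{prop}\label{prop:kkt}
Problem~\ref{prob:main} has a solution. A monotone trajectory $\theta^*$, with residuals $r_i:=w_i(y^*(t_i)-\alpha_i)$, is optimal if and only if there is a finite measure $\mu\ge0$ on $[0,T]$, with an $L^2$ density if $d=1$, such that $\int\dot y^*\dd\mu=0$ and
\begin{equation}\label{eq:kkt}
 \lambda\ipr{u^*}{u}+\sum_i r_iy(t_i)=\int\dot y\dd\mu\qquad\text{for all trajectories }\theta .
\end{equation}
In that case
\begin{equation}\label{eq:gap}
 J(\theta)-J^*=Q(\theta-\theta^*)+2\int\dot y\dd\mu ,
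\end{equation}
so $u^*$ is unique. Under \eqref{eq:norm},
\begin{equation}\label{eq:bounds}
 \|\theta^*\|\lesssim U,\qquad \sum_i|r_i|+\mu([0,T])\lesssim\lambda U .
\end{equation}
\end{prop}

\begin{proof}
Assume \eqref{eq:norm}, and let $\theta$ be monotone with $J(\theta)\le J(0)=1$. Then $\|u\|\le\lambda^{-1/2}\le U$ and $\sum w_iy(t_i)^2\le4$. Monotonicity and Assumption~\ref{ass:data} give $\sigma y^2\le4$ on $[a,b]$. Observability then gives $|x_0|\lesssim1+\|u\|$. So this sublevel set is bounded, and a minimizer exists by weak compactness.

For $d\ge2$, the constraint map $\theta\mapsto\dot y$ is continuous into $C[0,T]$, and a trajectory with output $y(t)=t$ is strictly feasible. The multiplier theorem for strictly feasible convex programs \cite[Section~8.3]{Lue} provides $\mu$. For $d=1$, use $(x_0,v)$ as coordinates. The constraint is $v\ge0$, and $\mu$ is the $L^2$ gradient of $J/2$ with respect to $v$.

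Expanding $J$ about $\theta^*$ gives \eqref{eq:gap}, and with it sufficiency. Finally, $\sum|r_i|\le1\le\lambda U$ by the Cauchy--Schwarz inequality, and \eqref{eq:kkt} with $y(t)=t$ bounds the mass of $\mu$.
\end{proof}

As in \cite{NM}, let $\phi_s(t):=G(s-t)$ and $\dot\phi_s(t):=\dot G(s-t)$ for $t<s$, both being zero for $t\ge s$. The space used there is $V_m=\operatorname{span}\{\phi_{t_i}\}$. Taking $x_0=0$ in \eqref{eq:kkt} gives
\begin{equation}\label{eq:rep}
 \lambda u^*(t)=\int\dot\phi_s(t)\dd\mu(s)-\sum_i r_i\phi_{t_i}(t)+CB\mu(t),
\end{equation}
where the last term is present only for $d=1$.

\begin{prop}\label{prop:reg}
Let $z^*:=\dot y^*$, and assume \eqref{eq:norm}.
\begin{enumerate}
\item[(i)] If $d=1$, then $\|z^*\|_{BV}\lesssim U$ and $\|\mu\|_\infty\lesssim\lambda U$.
\item[(ii)] If $d=2$, then $\|\ddot z^*\|_{BV}\lesssim U$, and on $(0,T)$ the measure $\mu$ has a density $\lesssim\lambda U$.
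\item[(iii)] If $d\ge3$, the derivatives of $u^*$ of order at most $d-2$, and those of $z^*$ of order at most $2d-3$, have $BV$ norms $\lesssim U$.
\end{enumerate}
\end{prop}

\begin{proof}
We begin with (iii). Since $G^{(j)}(0)=0$ for $j\le d-2$, the derivatives of $\phi_s$ and $\dot\phi_s$ up to order $d-2$ are bounded in $BV$, uniformly in $s$. The claim for $u^*$ follows from \eqref{eq:bounds} and \eqref{eq:rep}. The state equation gives the same bounds for $x^*$, and \eqref{eq:v} gives those for $z^*$.

For the other cases, put $A_0:=A-BCA^d/g$ and
\[
 F(t):=-CA^dx^*(t)-\int_t^TCA^de^{A_0(s-t)}Bu^*(s)\dd s,\qquad R(t):=\sum_{t_i>t}r_i .
\]
The two terms $CA^dBu^*(t)$ in $\dot F$ cancel, so $\|F\|_{H^2}\lesssim\|\theta^*\|$. Also $\|R\|_{BV}\lesssim\lambda U$. For $x_0=0$ we have $\dot x=A_0x+Bv/g$, and \eqref{eq:kkt} becomes
\begin{equation}\label{eq:euler}
 \lambda g^{-2}\ipr{v^*+F}{v}+\ipr{R}{\dot y}=\int\dot y\dd\mu .
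\end{equation}

If $d=1$, this says $\mu=\lambda g^{-2}(z^*+F)+R$. As $\mu$ and $z^*$ are nonnegative with product zero,
\begin{equation}\label{eq:d1}
 z^*=(F+g^2R/\lambda)_-,\qquad \mu=\lambda g^{-2}(F+g^2R/\lambda)_+ .
\end{equation}
This proves (i).

If $d=2$, then \eqref{eq:euler} gives on $(0,T)$
\[
 \ddot z^*=f-g^2\mu/\lambda,\qquad f:=g^2R/\lambda-\dot F,\qquad \|f\|_{BV}\lesssim U .
\]
Let $Z$ be the zero set of $z^*$ in $(0,T)$. The function $\dot z^*$ can jump only downward, and only on $Z$. At a point of $Z$ we also have $\dot z^*(t-)\le0\le\dot z^*(t+)$. So $\dot z^*$ is continuous and vanishes on $Z$. Off $Z$ its derivative is $f$. Hence $\dot z^*$ is Lipschitz, $\ddot z^*=f\mathbf 1_{(0,T)\setminus Z}$, and $\mu$ has density $\lambda g^{-2}f\mathbf 1_Z$ on $(0,T)$.

Let $I$ be a component of $(0,T)\setminus Z$ with both ends in $Z$. Then $f$ has mean zero on $I$, so $\sup_I|f|\le\Var_If$ and $\Var(f\mathbf 1_I)\le3\Var_If$. There are at most two other components. Summing gives $\Var\ddot z^*\le3\Var f+4\|f\|_\infty$, which proves (ii).
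\end{proof}

\section{A Multiscale Discretization of Monotone Splines}\label{sec:disc}

\subsection{Discretization}

Let $M=2^L\ge2$, and divide $[0,T]$ into $M$ \emph{cells} of length $h=T/M$. We first build a family of nonnegative functions. The construction makes sense for every integer $\gamma\ge1$.

Let $\Lambda(s):=|2s-1|$ on $[0,1]$, with iterates $\Lambda^j$. For $\nu\ge0$, let $\mathcal G_\nu$ consist of the $2\nu+2$ functions
\[
 (2\Lambda^j(s)-1)_\pm\quad(0\le j<\nu),\qquad \Lambda^\nu(s)^2,\qquad (1-\Lambda^\nu(s))^2 .
\]
Let $\mathcal P_\nu$ be the set of products
\[
 s^i(1-s)^j\psi_1(s)\cdots\psi_k(s),\qquad i+j+2k\le\gamma,\quad \psi_1,\dots,\psi_k\in\mathcal G_\nu ,
\]
where $i,j,k\ge0$. For $l=0,\dots,L$, divide $[0,T]$ into intervals of length $2^lh$, called intervals of \emph{level} $l$. Transplant $\mathcal P_{(\gamma+1)l}$ affinely to each of them and extend by zero. Let $\Psi_M$ be the set of all functions so obtained. Then
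\begin{equation}\label{eq:count}
 \#\Psi_M\le M\sum_{l\ge0}2^{-l}(\gamma+1)^2\bigl(2(\gamma+1)l+3\bigr)^{\gamma/2}=O(M).
\end{equation}
Level $0$ contains the Bernstein bases of degree at most $\gamma$ on every cell, up to positive factors.

Now take $\gamma$ from \eqref{eq:gamma}. Let $X_M$ be the space of trajectories for which $\dot y$ is a polynomial of degree at most $\gamma$ on each cell. By \eqref{eq:v}, its coordinates are $x_0$ and the coefficients of the piecewise polynomial $v$. Its dimension is $n+(\gamma+2-d)M$.

\begin{prob}\label{prob:qp}
Minimize $J(\theta)$ over $\theta\in X_M$ and numbers $c_\psi\ge0$, subject to
\begin{equation}\label{eq:constraint}
 \dot y=\sum_{\psi\in\Psi_M}c_\psi\psi\qquad\text{almost everywhere.}
\end{equation}
\end{prob}

Both sides of \eqref{eq:constraint} lie in a fixed function space of dimension $O(M)$, so it amounts to $O(M)$ linear equations. Thus Problem~\ref{prob:qp} is a convex quadratic program with $O(M)$ variables and constraints. Its feasible set does not depend on $m$, $t_i$, $\alpha_i$, $w_i$ or $\lambda$. It contains zero, and all its trajectories are monotone.

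\subsection{Convergence analysis}

Call a polynomial on $[0,1]$ \emph{elementary} if it is a product, possibly empty, of factors $s$, $1-s$ and $(s-a)^2$ with $a\in[0,1]$. The following lemma is in the spirit of the representations of positive functions in \cite{KS}.

\begin{lem}\label{lem:below}
Let $k\ge0$ and $0\le z\in W^{k,\infty}(0,1)$. There is a nonnegative combination $p$ of at most $k$ elementary polynomials of degree less than $k$ such that
\[
 0\le z-p\le\|z^{(k)}\|_\infty .
\]
\end{lem}

\begin{proof}
Take $p=0$ for $k=0$ and $p=\min z$ for $k=1$. For $k\ge2$, let $a$ minimize $z$, and write $z=z(a)+\omega z_1$ as follows. If $a$ is an endpoint, put
\[
 \omega(s)=|s-a|,\qquad z_1(s)=\pm\int_0^1z'(a+\tau(s-a))\dd\tau ,
\]
with the plus sign for $a=0$. Otherwise $z'(a)=0$, and we put
\[
 \omega(s)=(s-a)^2,\qquad z_1(s)=\int_0^1(1-\tau)z''(a+\tau(s-a))\dd\tau .
\]
In both cases $0\le\omega\le1$, $z_1\ge0$ and $\|z_1^{(k-\deg\omega)}\|_\infty\le\|z^{(k)}\|_\infty$. Induction gives a polynomial $p_1$ for $z_1$, and $p=z(a)+\omega p_1$ works.
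\end{proof}

\begin{prop}\label{prop:cone}
Let $\gamma\ge1$ be any integer, let $0\le z\in W^{\gamma,\infty}(0,T)$, and let $q$ be a polynomial of degree at most $\gamma$ on each cell. Then $q+\delta\in\cone\Psi_M$ for some constant
\[
 0\le\delta\lesssim\|q-z\|_\infty+h^\gamma\|z\|_{W^{\gamma,\infty}} .
\]
\end{prop}

\begin{proof}
For $s,a\in[0,1]$ we have the folding identity
\[
 (s-a)^2=\tfrac14(\Lambda(s)-\Lambda(a))^2+(2s-1)_+(2a-1)_-+(2s-1)_-(2a-1)_+ .
\]
If $2^\nu a$ is an integer, then $\Lambda^\nu(a)\in\{0,1\}$. Applying the identity $\nu$ times then gives $(s-a)^2\in\cone\mathcal G_\nu$. So $\cone\mathcal P_\nu$ contains every elementary polynomial of degree at most $\gamma$ with roots in $2^{-\nu}\mathbb Z$.

Let $p=\sum c_j\omega_j$ be as in Lemma~\ref{lem:below} with $k=\gamma$. Each $\omega_j$ is nonnegative and has leading coefficient $\pm1$, so $c_j\lesssim\|c_j\omega_j\|_\infty\le\|p\|_\infty$. Rounding the roots therefore yields a polynomial $\tilde p$ of degree less than $\gamma$ with
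\begin{equation}\label{eq:round}
 \tilde p\in\cone\mathcal P_\nu,\qquad\|p-\tilde p\|_\infty\lesssim2^{-\nu}\|p\|_\infty .
\end{equation}

Put $S:=\|z\|_{W^{\gamma,\infty}}$. We descend from level $L$ to level $0$, starting with the remainder $z$ on $[0,T]$. Suppose an interval $I$ of level $l$ carries a remainder $\zeta\ge0$ with $\zeta^{(\gamma)}=z^{(\gamma)}$ on $I$. The rescaled Lemma~\ref{lem:below} gives $p_I\ge0$ with
\[
 0\le\zeta-p_I\le S(2^lh)^\gamma .
\]
Pass $\zeta-p_I$ to the two halves of $I$. The bound from the preceding level, or $z\le S$ at the top, gives $\|p_I\|_\infty\lesssim S(2^lh)^\gamma$. The final remainder $z-\sum_Ip_I\mathbf 1_I$ lies between $0$ and $Sh^\gamma$.

Apply \eqref{eq:round} with $\nu=(\gamma+1)l$ on level $l$, and put $\tilde z:=\sum_I\tilde p_I\mathbf 1_I$. Then $\tilde z\in\cone\Psi_M$, and
\[
 \|z-\tilde z\|_\infty\lesssim Sh^\gamma+\sum_{l\ge0}2^{-(\gamma+1)l}S(2^lh)^\gamma\lesssim Sh^\gamma .
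\]
On each cell, $q-\tilde z$ is a polynomial of degree at most $\gamma$, so its Bernstein coefficients are $\lesssim\|q-\tilde z\|_\infty$ in modulus. Let $\delta$ be the largest of these moduli. Then $q-\tilde z+\delta\in\cone\Psi_M$, and adding $\tilde z$ finishes the proof.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:upper}
Let the plant be SISO, let Assumptions~\ref{ass:plant} and~\ref{ass:data} hold, and let $\gamma$ be given by \eqref{eq:gamma}. Then Problem~\ref{prob:qp} has a solution. Every solution $\theta_M$ has a nondecreasing output on $[0,T]$, and
\[
 \lambda\|u_M-u^*\|^2+\sum_iw_i|y_M(t_i)-y^*(t_i)|^2
 \le J(\theta_M)-J^*
 \le K\Bigl(\frac\lambda W+\frac W\lambda\Bigr)J_0\,M^{-\gamma}.
\]
The constant $K$ depends only on the plant, $T$ and $\sigma$.
\end{thm}

\begin{proof}
A feasible quadratic program that is bounded below attains its minimum. Monotonicity follows from \eqref{eq:constraint}, and the first inequality from \eqref{eq:gap}.

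Assume \eqref{eq:norm}. We construct $z_h\in H^{d-1}\cap\cone\Psi_M$, a polynomial of degree at most $\gamma$ on each cell, such that
\begin{equation}\label{eq:goal}
\begin{gathered}
 \|z_h-z^*\|_{H^{d-1}}^2\lesssim U^2h^\gamma,\qquad \|z_h-z^*\|_{L^1}\lesssim Uh^\gamma,\\
 \int(z_h-z^*)\dd\mu\lesssim\lambda U^2h^\gamma .
\end{gathered}
\end{equation}

\emph{Case $d=1$.} Let $z_h\ge0$ be the cellwise mean of $z^*$. Then $\|z_h-z^*\|_{L^1}\le h\Var z^*$ and $\|z_h-z^*\|_\infty\le\Var z^*$. Proposition~\ref{prop:reg}(i) gives \eqref{eq:goal}.

\emph{Case $d=2$.} On a cell $I=[a,a+h]$, let $q$ be the quadratic that matches $z^*(a)$, $\dot z^*(a)$ and $z^*(a+h)$. Let $V_I$ be the variation of $\ddot z^*$ inside $I$, so that $\sum V_I\lesssim U$. The interpolation reproduces quadratics, and hence
\begin{equation}\label{eq:quad}
 |q-z^*|\lesssim h^2V_I,\qquad|\dot q-\dot z^*|\lesssim hV_I\qquad\text{on }I.
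\end{equation}
The two outer Bernstein coefficients of $q$ are values of $z^*$, so they are nonnegative. The middle one is
\[
 z^*(a)+\tfrac h2\dot z^*(a)=z^*(a+h)-\tfrac h2\dot q(a+h).
\]
Let $\epsilon_I$ be its negative part. If $\dot z^*(a)\ge0$, then $\epsilon_I=0$. If $\dot z^*(a+h)\le0$, then $\epsilon_I\lesssim h^2V_I$ by \eqref{eq:quad}. In the remaining cells $\dot z^*(a)<0<\dot z^*(a+h)$, and $\epsilon_I\le h^2m_I$, where $m_I>0$ is the mean of $\ddot z^*$ on $I$. Between any two of these cells lies a cell on which $\ddot z^*$ has negative mean. So these $m_I$ sum to at most $\|\ddot z^*\|_{BV}$. Altogether $\sum\epsilon_I\lesssim Uh^2$.

Let $\ell$ be continuous and affine on each cell, zero at $0$ and $T$, and equal to $2(\epsilon_I+\epsilon_{I'})$ at the node between adjacent cells $I$ and $I'$. Then $z_h:=q+\ell$ is continuous and has nonnegative Bernstein coefficients. Moreover,
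\[
 \|\ell\|_{H^1}^2\lesssim h^{-1}\Bigl(\sum\epsilon_I\Bigr)^2\lesssim U^2h^3,\qquad\|\ell\|_{L^1}\lesssim Uh^3 .
\]
With \eqref{eq:quad} this gives the first two bounds in \eqref{eq:goal}. The third follows from Proposition~\ref{prop:reg}(ii), because $z_h=z^*$ at $0$ and $T$.

\emph{Case $d\ge3$.} Let $q\in H^{d-1}$ be the piecewise Hermite interpolant of degree $\gamma=2d-3$ that matches the derivatives of $z^*$ of orders $0,\dots,d-2$ at all nodes. Let $V_I$ be the variation of $(z^*)^{(\gamma)}$ inside the cell $I$. Proposition~\ref{prop:reg}(iii) gives $\sum V_I\lesssim U$. Since the interpolation reproduces polynomials of degree $\gamma$,
\[
 |(q-z^*)^{(j)}|\lesssim h^{\gamma-j}V_I\quad\text{on }I,\qquad0\le j\le d-1 .
\]
Thus $\|q-z^*\|_\infty\lesssim Uh^\gamma$ and $\|q-z^*\|^2_{H^{d-1}}\lesssim h^{2d-3}\sum V_I^2\lesssim U^2h^\gamma$. By Proposition~\ref{prop:cone}, $z_h:=q+\delta\in\cone\Psi_M$ for some $\delta\lesssim Uh^\gamma$. Now \eqref{eq:bounds} gives \eqref{eq:goal}.

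In all three cases, put $e(t):=\int_0^t(z_h-z^*)$. Add to $\theta^*$ the trajectory with output $e$ provided by \eqref{eq:invert}. The sum is feasible for Problem~\ref{prob:qp}. By \eqref{eq:gap} and \eqref{eq:goal},
\[
 J(\theta_M)-J^*\lesssim\lambda U^2h^\gamma+(Uh^\gamma)^2\le E+E^2,\qquad E:=\lambda U^2h^\gamma,
\]
where we used $\lambda U\ge1$. We also have $J(\theta_M)\le J(0)=1$, so the gap is $\lesssim E$. Finally $\lambda U^2\le2(\lambda+1/\lambda)$, and undoing the normalization gives the theorem.
\end{proof}

\subsection{Optimality of the order}

The obstruction is a singularity of $u^*$ whose position varies with the data. The next lemma quantifies it by an averaging argument familiar from the theory of widths \cite{Pin}. Here $\delta_a$ is the unit mass at $a$.

\begin{lem}\label{lem:width}
Let $I\subset[0,T]$ be an open interval and $k\ge1$. For $a\in I$, let $u_a\in L^2[0,T]$ satisfy $u_a^{(k)}=c_a\delta_a+e_a$ on $I$, where $|c_a|\ge c_0>0$ and $\|e_a\|_{L^2(I)}\le K_0$. Then there is $c>0$ such that every subspace $\mathcal U\subset L^2[0,T]$ of dimension $N\ge1$ satisfies
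\[
 \sup_{a\in I}\dist(u_a,\mathcal U)^2\ge cN^{1-2k}.
\]
\end{lem}

\begin{proof}
By enlarging $\mathcal U$, we may assume that $N$ exceeds any fixed number. Divide $I$ into $2N$ equal intervals and put a rescaled copy of one smooth bump inside each. On the span of these bumps, $\|\beta\|=\rho\|\beta^{(k)}\|$, where $\rho$ is a fixed positive multiple of $N^{-k}$. Choose $\beta_1,\dots,\beta_N$ in the span so that their $k$th derivatives are orthonormal and orthogonal to $\mathcal U$. The $\beta_j$ are then orthogonal, with norm $\rho$, and
\[
 (-1)^k\ipr{u_a}{\beta_j^{(k)}}=c_a\beta_j(a)+\int_Ie_a\beta_j .
\]
Two applications of Bessel's inequality give
\[
 \dist(u_a,\mathcal U)\ge c_0\Bigl(\sum_j\beta_j(a)^2\Bigr)^{1/2}-K_0\rho .
\]
The sum has mean $N\rho^2/|I|$ over $I$. So for some $a$ the distance is at least $\rho\,(c_0\sqrt{N/|I|}-K_0)$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:lower}
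Fix a SISO plant satisfying Assumption~\ref{ass:plant}, and fix $T,\lambda>0$. There are $c>0$ and a family of data sets, with common $m$, weights and $\sigma$ and with uniformly bounded values, that has the following property. For every subspace $\mathcal U\subset L^2[0,T]$ of dimension $N\ge1$, some data set of the family satisfies
\[
 J(\theta)-J^*\ge\lambda\|u-u^*\|^2\ge cN^{-\gamma}
\]
for all monotone trajectories with $u\in\mathcal U$.

If $d\ge3$, all members of the family can have the same sampling times. Any weights may then be prescribed, and any times for which $\Delta:=\max_i(t_i-t_{i-1})$, with $t_0=0$, is below a threshold depending only on the plant and $T$.
\end{thm}

\begin{proof}
By \eqref{eq:gap}, it suffices to find optimal controls $u_a$ that satisfy Lemma~\ref{lem:width} with $2k-1=\gamma$. Observability gives $|x_0|\lesssim\max_i|Ce^{At_i}x_0|$ whenever $\Delta$ is small, and we use only such sampling times. In particular the rows $Ce^{At_i}$ span $\re^n$.

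\emph{Case $d\ge3$.} We move a contact point, and take $k=d-1$. Let $\mathcal N$ be the linear space of trajectories $\theta^*$ that satisfy \eqref{eq:kkt} with $\mu=0$ and some $r\in\re^m$. Their controls are continuous by \eqref{eq:rep}, so their outputs are of class $C^3$.

Fix a polynomial $y^\circ$. A trajectory of least energy that interpolates $y^\circ$ at the $t_i$ belongs to $\mathcal N$. Its control is bounded independently of the times by \eqref{eq:invert}, and hence so is its initial state. The outputs are therefore bounded in $H^d$ and relatively compact in $C^2$, so they converge to $y^\circ$ in $C^2$ as $\Delta\to0$. Thus for small $\Delta$ there are elements of $\mathcal N$ whose output derivatives $z_0,z_1,z_2$ are $C^1$-close to $1,t,t^2$. Fix such sampling times.

We have $z_0>0$, and $\xi:=z_1/z_0$ is a $C^2$ change of variable. Write $z_2/z_0=\varphi(\xi)$, with $\varphi\in C^2$. For slopes $\tau$ near $T$, the function $\varphi(\xi)-\tau\xi$ has only interior minimizers. Its minimum is concave in $\tau$, and the minimizer is unique wherever this concave function is differentiable. By Sard's theorem, almost every $\tau$ is also a regular value of $\varphi'$. So for some $\tau$ the minimizer $\xi(a_0)$ is unique and interior, and $\varphi''(\xi(a_0))>0$.

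For $a\in(0,T)$, choose a bounded vector $r(a)$ with $\sum_ir_i(a)Ce^{At_i}=CAe^{Aa}$. Let $\hat\theta_a$ have zero initial state and control
\[
 \lambda^{-1}\Bigl(\dot\phi_a-\sum_ir_i(a)\phi_{t_i}\Bigr).
\]
It satisfies \eqref{eq:kkt} with $r=r(a)$ and $\mu=\delta_a$. Its control is continuous and bounded uniformly in $a$. So its output derivative is $z_0\varphi_a(\xi)$, with $\varphi_a$ bounded in $C^2$.

Fix a small $\eta>0$, and let $a$ be close to $a_0$. Then $\varphi+\eta\varphi_a$ lies above its tangent line $b_0+b_1\xi$ at $\xi(a)$. Near $\xi(a_0)$ this holds by convexity. Elsewhere it holds because $\varphi$ stays a positive distance above its tangent at $\xi(a_0)$. Adding a bounded element of $\mathcal N$ to $\eta\hat\theta_a$, we obtain a trajectory $\theta_a$ with
\[
 \dot y_a=z_0\cdot\bigl(\varphi(\xi)+\eta\varphi_a(\xi)-b_0-b_1\xi\bigr)\ge0,\qquad\dot y_a(a)=0 .
\]
It satisfies \eqref{eq:kkt} with $\mu=\eta\delta_a$ and a bounded vector $r$. By Proposition~\ref{prop:kkt} it is optimal for the values $\alpha_i:=y_a(t_i)-r_i/w_i$.

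Let $a$ range over a small interval $I$ near $a_0$ that contains no sampling time. On $I$, formula \eqref{eq:rep} shows that $\lambda u_a^{(d-1)}$ is $\pm\eta g\delta_a$ plus a uniformly bounded function. Lemma~\ref{lem:width} applies.

\emph{Case $d\le2$.} We move one sample, and take $k=d$. Start with fixed times, unit weights and values $\alpha_i=t_i-\bar t$, where $\bar t$ is the mean of the times. Let $\theta^*$ be optimal. The form $Q$ of this problem is coercive.

A curve that is constant on $[t_1,T]$ costs at least $\sum\alpha_i^2$, whereas a small positive multiple of $t-\bar t$ costs less. Also $z^*$ is continuous between sampling times, by \eqref{eq:d1} if $d=1$. Hence $z^*$ has a positive lower bound on some interval $I\subset(t_1,T)$ without sampling times.

For $a\in I$, add the sample $(a,y^*(a)+\eta)$ with unit weight, and let $\theta_a$ be the new solution. Put $b:=y_a(a)-y^*(a)$. Adding the variational inequalities of the two problems gives
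\[
 Q(\theta_a-\theta^*)\le(\eta-b)b .
\]
So $0\le b\le\eta$ and $\|\theta_a-\theta^*\|=O(\eta)$. Coercivity also gives $c_1b^2\le(\eta-b)b$, with $c_1>0$ independent of $a$. The new residual $b-\eta$ therefore has modulus at least $c_1\eta/(1+c_1)$.

Moreover $\|\dot y_a-z^*\|_\infty=O(\eta)$ uniformly in $a$. This follows from $\dot y=CAx$ if $d=2$, and from \eqref{eq:d1} if $d=1$. Fix $\eta$ so small that $\dot y_a>0$ on $I$. The multiplier then vanishes on $I$, and its total mass is bounded by Proposition~\ref{prop:kkt}. On $I$, formula \eqref{eq:rep} shows that $\lambda u_a^{(d)}$ is $\pm g(\eta-b)\delta_a$ plus a uniformly bounded function. Lemma~\ref{lem:width} applies again.
\end{proof}

\subsection{Several inputs and outputs}\label{sec:mimo}

Now let $u$, $y$ and $\alpha_i$ be vectors, and require $\dot y_j\ge0$ for every component $j$. The plant need not be invertible, so we discretize the control itself.

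\begin{assum}\label{ass:mimo}
For some $d\ge3$ we have $CA^iB=0$ for $0\le i\le d-2$, and some trajectory has $\dot y_j>0$ on $[0,T]$ for all $j$.
\end{assum}

Put $\gamma=2d-3$, and let $u$ be a polynomial of degree at most $d-2$ on each cell. Introduce a variable $\rho$, constrained to bound the moduli of all entries of $x,u,\dots,u^{(d-2)}$ at the left ends of the cells. Let $q_j$ be the cellwise Taylor polynomial of $\dot y_j$ of degree $\gamma-1$ at these ends. On a cell, $(x,u,\dots,u^{(d-2)})$ solves a fixed linear differential equation. Hence $|\dot y_j-q_j|\le K_1\rho h^\gamma$, with $K_1$ depending only on the plant, $d$ and $T$. We minimize $J$ subject to
\begin{equation}\label{eq:mimo}
 q_j-K_1\rho h^\gamma\in\cone\Psi_M\qquad\text{for all }j .
\end{equation}
This is a quadratic program of size $O(M)$. Its constraints are independent of the data, and they force every output to be nondecreasing.

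\begin{thm}\label{thm:mimo}
Under Assumptions~\ref{ass:data} and~\ref{ass:mimo}, the solutions of this program satisfy the inequalities of Theorem~\ref{thm:upper} with $\gamma=2d-3$. The constant depends only on the plant, $d$, $T$ and $\sigma$.
\end{thm}

\begin{proof}
Since $CB=0$, approximation in $L^2$ and scaling give a trajectory $\bar\theta$ with all $\dot{\bar y}_j\ge2$ whose control is piecewise constant on a fixed dyadic grid. Propositions~\ref{prop:kkt} and~\ref{prop:reg}(iii) hold with a vector measure $\mu$. Their proofs are unchanged, except that $\bar\theta$ replaces the trajectory with output $t$. Assume \eqref{eq:norm}. We may take $M$ large, because zero is feasible.

Let $\theta_h$ have initial state $x_0^*$, and let $u_h$ be the cellwise $L^2$ projection of $u^*$ onto polynomials of degree $d-2$. Let $V_I$ be the variation of $(u^*)^{(d-2)}$ inside the cell $I$. Since the projection reproduces these polynomials,
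\[
 |(u_h-u^*)^{(i)}|\lesssim h^{d-2-i}V_I\quad\text{on }I,\qquad0\le i\le d-2 .
\]
Thus $\|u_h-u^*\|^2\lesssim U^2h^\gamma$, and $\theta_h$ admits a bound $\rho_h\lesssim U$.

Let $\zeta$ be the $(d-1)$-fold primitive of $u_h-u^*$ from $0$. By orthogonality only the cell containing $t$ contributes to $\zeta(t)$, so $\|\zeta\|_\infty\lesssim Uh^\gamma$. Integration by parts gives
\[
 y_h(t)-y^*(t)=\int_0^tG^{(d-1)}(t-s)\zeta(s)\dd s ,
\]
and hence $\|y_h-y^*\|_{C^1}\lesssim Uh^\gamma$. Proposition~\ref{prop:cone}, applied to each $\dot y_j^*$, gives $\delta\lesssim Uh^\gamma$ such that
\[
 q_{h,j}-K_1\rho_hh^\gamma+\delta\in\cone\Psi_M\qquad\text{for all }j.
\]

The trajectory $\bar\theta$ admits a bound $\bar\rho\lesssim1$. On each cell, the Bernstein coefficients of $\bar q_j$ differ from a value of $\dot{\bar y}_j$ by $O(h)$. So $\bar q_j-K_1\bar\rho h^\gamma-1\in\cone\Psi_M$ for large $M$. Therefore $\theta_h+\delta\bar\theta$ satisfies \eqref{eq:mimo} with $\rho=\rho_h+\delta\bar\rho$. By \eqref{eq:gap} its excess cost is $\lesssim\lambda U^2h^\gamma+(Uh^\gamma)^2$, and we conclude as in Theorem~\ref{thm:upper}.
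\end{proof}

\begin{rem}
The same device gives every algebraic order for the restricted problem of \cite{NM}, under the assumptions made there. Fix any $\gamma\ge1$. For $u\in V_m$, the function $\dot y$ is analytic on each sampling interval, with derivatives bounded by multiples of a bound $\rho$ on the $m+n$ parameters. Divide each sampling interval into $M$ cells and impose \eqref{eq:mimo} on it, with a suitable $K_1$. As in the last proof, a restricted minimizer becomes feasible for large $M$ after adding $O(M^{-\gamma})$ times a strictly feasible point. So $O(mM)$ constraints give the restricted optimum within $O(M^{-\gamma})$.
\end{rem}

\section{Computing the Quadratic Program}\label{sec:comp}

For $\theta\in X_M$, stack $x$ and the derivatives of $v$ of orders $0,\dots,\gamma+1-d$ into a vector $\chi$. On each cell, $\dot\chi=\tilde A\chi$ and $u=\tilde C\chi$ with constant matrices read off from \eqref{eq:v}. The energy on the cell $[a,a+h]$ is
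\[
 \chi(a+)^\top\Bigl(\int_0^he^{\tilde A^\top t}\tilde C^\top\tilde Ce^{\tilde At}\dd t\Bigr)\chi(a+).
\]
The matrix is the same for all cells, and one matrix exponential yields it \cite{VL}.

The equations for \eqref{eq:constraint} are obtained by taking inner products with the members of $\Psi_M$, whose span contains both sides. The inner products among these piecewise polynomials depend only on $\gamma$, $M$ and $T$, so they are computed once. The constant in \eqref{eq:count} grows quickly with $\gamma$. Our theorems concern the size and accuracy of the program, and we make no claim about running time.

\section{Example}\label{sec:example}

We show that the restriction to $V_m$ changes the limit. Take $\ddot y=u$, $\lambda=w_i=1$, and the samples
\[
 (1,6),\qquad(3,-11),\qquad(4,12).
\]
Both assumptions of \cite{NM} hold, since the relative degree is two and $y(t)=t$ needs no control. Define $y^*(0)=0$ and
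\[
 \dot y^*(t)=\begin{cases}0,&0\le t\le2,\\3(t-2)^2,&2\le t\le3,\\6-3(4-t)^2,&3\le t\le4.\end{cases}
\]
The fitted values are $0,1,6$, and the residuals are $-6,12,-6$. For every trajectory, integration by parts gives
\[
 \ipr{u^*}{\ddot y}-6y(1)+12y(3)-6y(4)=6\int_1^2\dot y\dd t .
\]
By Proposition~\ref{prop:kkt}, $y^*$ is optimal.

On $[1,3]$ we have $u^*=6(t-2)_+$, while every control in $V_m$ is affine there. The squared $L^2(1,3)$ distance from $6(t-2)_+$ to the affine functions is $3/2$. By \eqref{eq:gap}, every monotone curve produced by the scheme of \cite{NM} costs at least $J^*+3/2$, however fine its grid. Problem~\ref{prob:qp} attains $J^*+O(M^{-3})$.

The numerical example in \cite{NM} uses the plant $1/(s^2(s^2+1))$, for which $d=4$. There Theorems~\ref{thm:upper} and~\ref{thm:lower} give the optimal orders $M^{-5}$ for the cost and $M^{-5/2}$ for the control.

\section{Conclusion}\label{sec:concl}

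For every SISO plant with a nonzero transfer function, we have found the best order at which a data-independent linear space of controls can approximate monotone smoothing splines. A quadratic program of proportional size attains this order and guarantees monotonicity. The upper bound extends to strictly feasible MIMO plants whose outputs have relative degree at least three. We have not determined the optimal order for MIMO plants with an output of lower relative degree, or the optimal dependence on $\lambda$.

\end{document}
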